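\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\Wper}{W^{\mathrm{per}}(k,L)}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of optimal estimation in Functional Linear Regression
with Noisy Discretized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the penalized least-squares estimator proposed by Sphabmixay for
scalar-on-function regression when the curves are recorded with noise on a
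regular grid. We give a short proof of its oracle inequality, of its
convergence rates and of the matching lower bound, under the original
assumptions. The argument does not diagonalize the covariance of the
reconstructed curves, and the only concentration result it uses is the scalar
Bernstein inequality. It also reduces the contribution of a grid of $p$ points
from $p^{-(2a-1)/(2a)}$ to $p^{-1}$, where $2a$ is the decay exponent of the
eigenvalues, and extends the rates from $a\geq1$ to $a>1/2$.
\end{abstract}

\section{Introduction}
Predicting a real variable from a curve is a basic task of functional data
analysis (Ramsay and Silverman \cite{RS}). In the functional linear model, the
responses are
\[
Y_i=\int_0^1\beta(t)X_i(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,
\]
with an unknown slope $\beta\in L^2([0,1])$. Here the $X_i$ are independent
copies of a centered, $1$-periodic, second-order stationary process $X$, and
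they are seen only through
\[
Z_i(t_h)=X_i(t_h)+\eta_{i,h},\qquad t_h=h/p,\quad h=0,\dots,p-1.
\]
The families $(X_i)$, $(\epsilon_i)$ and $(\eta_{i,h})$ are independent. The
last two are i.i.d.\ and centered, with variances $\sigma^2>0$, which is
known, and $\tau^2$.

\medskip\noindent
For fully observed curves, Cardot and Johannes \cite{CJ} obtained minimax
rates. Brunel and Roche \cite{BR} and Brunel et al.\ \cite{BMR} reached them
adaptively, building on the model selection theory of Baraud \cite{B00,B02}.
Sphabmixay \cite{S} carried the estimator of \cite{BR} over to the noisy grid.
The main theorem of that paper is an oracle inequality for the prediction
error (Theorem 3.2 there), which yields convergence rates (Theorem 4.1) that
are optimal for large $p$ (Theorem 5.1). With other estimators, Yan and Yao
\cite{YYa,YYb} obtained minimax rates for random observation times. They also
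describe results of Cai and Li for trigonometric eigenfunctions, which we know
only through \cite{YYb}.

\medskip\noindent
The proof of the oracle inequality in \cite{S} passes through three successive
risk bounds and twelve lemmas. It computes the covariance of the reconstructed
Fourier coefficients case by case. For the regression errors it imports
Lemma 1 of \cite{BMR}, which rests on \cite{B00} and thereby on Talagrand's
inequality.

\medskip\noindent
In this paper we prove the same results from three observations.
\begin{itemize}
\item On the model space, the reconstruction error is uncorrelated with the
signal. Pythagoras' identity then replaces the covariance computation.
\item Given the curves and their measurements, the procedure selects among
nested subspaces of $\mathbb{R}^n$, and the mean vector may be arbitrary.
Reconstruction is thus part of the bias of one fixed function, and the rates
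need no estimate of the $L^2$ distance between true and reconstructed curves.
\item As the models are nested, only those indexed by powers of two need
control. A moment bound for a single quadratic form is then enough.
\end{itemize}

\noindent
The tools are classical. Conditioning on the design and splitting the risk
along a norm-comparison event come from \cite{B02,BR,BMR,S}. The moment bound
is due to Whittle \cite{W} and was applied to Mallows' criterion by Li
\cite{Li}. Dyadic grouping is the usual peeling device, and the benefit of
ordered families is known from Kneip \cite{K}. The net argument is that of
Vershynin \cite[Theorem 4.6.1]{V}, and the lower bound uses Assouad's
hypercube (see Tsybakov \cite[Chapter 2]{T}). We prove what we need of each.

\medskip\noindent
\textbf{Outline of the paper.} Section 2 recalls the estimator. Sections 3, 4
and 5 state the oracle inequality, the rates and the lower bound, and deduce
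the statements of \cite{S} from them. The proofs are in the appendix.

\medskip\noindent
\textbf{Notation:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for
the inner product and norm of $L^2=L^2([0,1])$, and $u\cdot v$ and $|u|$ for
those of $\mathbb{R}^n$. For functions on the grid,
$\langle f,g\rangle_p=p^{-1}\sum_{h=0}^{p-1}f(t_h)\overline{g(t_h)}$. For a
random variable, $\|A\|_s=(\E|A|^s)^{1/s}$. Dropping the index $i$ denotes a
generic observation, and $\zeta$ is Riemann's function. We take $n\geq3$, so
that the threshold $s_n$ below is positive.

\section{Estimation procedure}

\subsection{Curve reconstruction}
Let $\phi_1=1$, $\phi_{2r}=\sqrt2\cos(2\pi r\,\cdot)$ and
$\phi_{2r+1}=\sqrt2\sin(2\pi r\,\cdot)$. Let $S_m$ be the span of the first
$D_m=2m+1$ of these functions, and $f^{(m)}$ the orthogonal projection of
$f\in L^2$ onto $S_m$. Fix $N=N_{n,p}\geq1$ and put $D=D_N$. The reconstructed
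curves are
\[
\tX_i=\sum_{j=1}^{D}\langle Z_i,\phi_j\rangle_p\,\phi_j .
\]

\subsection{Estimating the slope function}
Fix $\alpha>0$ and $\kappa>4$; the latter is written $\theta(1+\delta)$ in
\cite{S}. Set
\[
\pen(m)=\frac{\kappa\sigma^2D_m}{n},\qquad
\omega=\frac1{\sqrt{\ln n}},\qquad
s_n=\frac{2(1-\omega)}{n^{\alpha}},\qquad
\|f\|_{\tG_n}^2=\frac1n\sum_{i=1}^n\langle f,\tX_i\rangle^2,
\]
and note that $1-\omega\geq1/25$. Consider the event
\[
\overline G=\bigl\{\|f\|_{\tG_n}^2\geq s_n\|f\|^2\text{ for all }f\in S_N\bigr\}.
\]
It says, as in \cite{S}, that no model has a Gram matrix with an eigenvalue
below $s_n$. On $\overline G$, the pair $(\widehat m,\tb)$ minimizes
\[
\frac1n\sum_{i=1}^n\bigl(Y_i-\langle f,\tX_i\rangle\bigr)^2+\pen(m)
\qquad\text{over }1\leq m\leq N,\ f\in S_m .
\]
Outside $\overline G$ we set $\tb=0$.

\subsection{Risk measure}
By periodicity and stationarity, the coefficients
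$x_j=\langle X,\phi_j\rangle$ are uncorrelated (Comte and Johannes
\cite[Section 2.1]{CoJ}). Call their variances $\lambda_j$, and define
\[
\|f\|_\Gamma^2=\E\langle f,X\rangle^2=\sum_{j\geq1}\lambda_j\langle f,\phi_j\rangle^2,
\qquad \|f\|_{\tG}^2=\E\langle f,\tX\rangle^2 .
\]
The risk is $\E\|\tb-\beta\|_\Gamma^2$. We measure the reconstruction error in
one direction at a time, by
\[
\rho=\sup\bigl\{\E\langle f,\tX-X\rangle^2:\ f\in S_N,\ \|f\|=1\bigr\}.
\]

\section{Main results}
A centered variable $A$ is sub-Gaussian with variance factor $v$ when
$\E e^{tA}\leq e^{vt^2/2}$ for every real $t$. We assume the following.
\begin{itemize}
\item \textbf{(H1)} For each $f\in L^2$, $\langle f,X\rangle$ is sub-Gaussian
with variance factor $K_1^2\|f\|_\Gamma^2$.
\item \textbf{(H2)} The $\eta_{i,h}$ are sub-Gaussian with variance factor
$\tau^2$.
\item \textbf{(H3)} The sequence $(\lambda_j)$ is non-increasing, and
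$\lambda_j\leq c'j^{-2a}$ with $a>1/2$.
\item \textbf{(H4)} $\upsilon_l=\E|\epsilon|^l$ is finite for some $l>4$.
\item \textbf{(H5)} $D<\min(n/\ln^2n,\,p)$ and $\lambda_D\geq2n^{-\alpha}$.
\end{itemize}
All five are hypotheses of \cite[Theorem 3.2]{S}. Its further condition
$\alpha>2a$ is not needed.

\begin{theorem}\label{thm:oracle}
Under \textbf{(H1)}--\textbf{(H5)}, for every $\beta\in L^2$,
\begin{equation}\label{eq:oracle}
\E\|\tb-\beta\|_\Gamma^2\leq C\Bigl[\min_{1\leq m\leq N}
\bigl(\|\beta-\beta^{(m)}\|_\Gamma^2+\pen(m)\bigr)
+\|\beta\|^2\Bigl(\rho+\frac1n\Bigr)\Bigr],
\end{equation}
where $C$ depends only on $K_1,\kappa,l,\upsilon_l,\sigma,c'$ and $\alpha$.
For $n\geq n_0(\alpha,K_1)$ it can be taken independent of $\alpha$. Moreover,
\begin{equation}\label{eq:rho}
\rho\leq\E\|\tX-X\|^2\qquad\text{and}\qquad
\rho\leq\frac{\tau^2}{p}+\frac{2c'\zeta(2a)}{p^{2a}} .
\end{equation}
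\end{theorem}

\noindent
This contains Theorem 3.2 of \cite{S}, whose proof takes $n$ large. The first
inequality there bounds the risk by a constant times
\begin{multline*}
\min_{m}\bigl(\|\beta-\beta^{(m)}\|_\Gamma^2+\|\beta-\beta^{(m)}\|_{\tG}^2+\pen(m)\bigr)
+\|\beta\|^2\,\E\|\tX-X\|^2\\
+\frac{\|\beta\|^2}{n}\bigl(\E\|\tX-X\|^4\bigr)^{1/2}
+\Bigl(\bigl(\E\langle\beta,X\rangle^4\bigr)^{1/2}+\|\beta\|^2+1\Bigr)
\Bigl(\frac1n+\frac1{np}\Bigr),
\end{multline*}
which exceeds the bracket in \eqref{eq:oracle} by the first half of
\eqref{eq:rho}. The second, stated for Sobolev slopes, replaces the $\tG$ term
by $1/p$ and absorbs the factors involving $\beta$ into the constant. It
follows in the same way. That constant has to depend on $\|\beta\|$, although
\cite{S} leaves this implicit: the Sobolev class contains all constant
functions, and the risk is at least
$\|\beta\|_\Gamma^2\,\Prob(\overline G^c)$.

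\section{Convergence rates over Sobolev spaces}
For an integer $k\geq1$ and $L>0$, let $\Wper$ be the set of $1$-periodic
functions $f$ with $f^{(k-1)}$ absolutely continuous and $\|f^{(k)}\|\leq L$.
In this sentence only, the superscripts denote derivatives. Put $\nu=2a+2k$.

\begin{theorem}\label{thm:rate}
Assume \textbf{(H1)}--\textbf{(H5)} and fix $R>0$. Uniformly in $n,p,N$ and in
$\beta\in\Wper$ with $\|\beta\|\leq R$,
\begin{equation}\label{eq:anyN}
\E\|\tb-\beta\|_\Gamma^2=
\mathcal O\Bigl(n^{-\frac{\nu}{\nu+1}}+p^{-1}+\|\beta-\beta^{(N)}\|_\Gamma^2\Bigr).
\end{equation}
If $D\gtrsim\min(n^{1/(\nu+1)},p^{1/\nu})$, then
\begin{equation}\label{eq:rate}
\E\|\tb-\beta\|_\Gamma^2=\mathcal O\Bigl(n^{-\frac{2a+2k}{2a+2k+1}}+p^{-1}\Bigr).
\end{equation}
\end{theorem}

\noindent
Every estimator with values in $S_N$ incurs the last term of \eqref{eq:anyN},
so a rate requires a choice of $D$. Theorem 4.1 of \cite{S} makes this choice
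in its proof: $D\asymp\min(p^{1/(2a)},n/\ln^2n)$. It meets our condition, and
\eqref{eq:rate} gives the three regimes of that theorem, now for all $a>1/2$.
\begin{itemize}
\item If $p\gtrsim(n/\ln^2n)^{2a}$, then $p\gtrsim n$, and the risk is
$\mathcal O(n^{-\nu/(\nu+1)})$.
\item If $n^{2a/(\nu+1)}\lesssim p\lesssim(n/\ln^2n)^{2a}$, the risk is
$\mathcal O(n^{-\nu/(\nu+1)}+p^{-(2a-1)/(2a)})$, because
$p^{-1}\leq p^{-(2a-1)/(2a)}$.
\item If $p\lesssim n^{2a/(\nu+1)}$, then $n^{-\nu/(\nu+1)}\lesssim p^{-1}$.
The risk is $\mathcal O(p^{-1})$, hence $\mathcal O(p^{-(2a-1)/(2a)})$.
\end{itemize}

\section{Lower bound}
\begin{theorem}\label{thm:lower}
Suppose that $\epsilon\sim\mathcal N(0,\sigma^2)$ and
$\lambda_j\geq j^{-2a}/c'$ for all $j$. Let
$b=\min(\sigma^2,L^2\pi^{-2k}/c')$. For every $p$ and every estimator
$\widehat\beta$, even one that also uses the curves $X_i$,
\[
\sup_{\beta\in\Wper,\ \|\beta\|\leq L}\E\|\widehat\beta-\beta\|_\Gamma^2
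\geq\frac{b}{2e}\,n^{-\frac{2a+2k}{2a+2k+1}} .
\]
\end{theorem}

\noindent
This gives Theorem 5.1 of \cite{S} in the worst-case sense in which it is
proved there. It cannot hold for each $\beta$, since \eqref{eq:oracle} gives a
risk $\mathcal O(1/n)$ at $\beta=0$. The rate is the one known for fully
observed curves \cite{CJ}. Together with \eqref{eq:rate}, it shows that $\tb$
is rate-optimal as soon as $p\gtrsim n^{\nu/(\nu+1)}$. We do not claim that
\eqref{eq:rate} is sharp for smaller $p$.

\appendix
\section{Proof of Theorem \ref{thm:oracle}}
We give the main argument first and the lemmas it uses afterwards. The
constant $C$ may change from line to line. The first half of \eqref{eq:rho} is
the Cauchy--Schwarz inequality, and the second is Lemma \ref{lem:grid}(ii).

Fix $m\leq N$ and put $g=\tb-\beta^{(m)}\in S_N$. The bias of $\beta^{(m)}$ is
\begin{equation}\label{eq:bias}
B:=\E\bigl(\langle\beta,X\rangle-\langle\beta^{(m)},\tX\rangle\bigr)^2
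\leq2\|\beta-\beta^{(m)}\|_\Gamma^2+2\rho\|\beta\|^2 .
\end{equation}
Let
\[
\Omega=\bigl\{\|f\|_{\tG_n}^2\geq(1-\omega)\|f\|_{\tG}^2\text{ for all }f\in S_N\bigr\}.
\]
Lemma \ref{lem:grid}(i), \textbf{(H3)} and \textbf{(H5)} give
\begin{equation}\label{eq:order}
\|f\|_{\tG}^2\geq\|f\|_\Gamma^2\geq2n^{-\alpha}\|f\|^2,\qquad f\in S_N,
\end{equation}
so $\Omega\subset\overline G$.

\medskip\noindent
\textbf{On $\Omega$.} Condition on all the $X_i$ and $\eta_{i,h}$, which
determine $\Omega$. Put $Tf=(\langle f,\tX_i\rangle)_{i\leq n}$ and
$\mu=(\langle\beta,X_i\rangle)_{i\leq n}$. On $\Omega$, Lemma \ref{lem:select}
applies with $V_j=TS_j$, $\widehat v=T\tb$ and $v=T\beta^{(m)}$. As
$|Tg|^2=n\|g\|_{\tG_n}^2$ and $\E|\mu-v|^2=nB$,
\begin{equation}\label{eq:good}
\E\bigl(\|g\|_{\tG}^2\ind_\Omega\bigr)
\leq25\,\E\bigl(\|g\|_{\tG_n}^2\ind_\Omega\bigr)\leq C\bigl(B+\pen(m)\bigr).
\end{equation}

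\noindent
\textbf{Outside $\Omega$.} On $\overline G$, the vector $T\tb$ is an
orthogonal projection of $(Y_i)_{i\leq n}$, so
$s_n\|\tb\|^2\leq\|\tb\|_{\tG_n}^2\leq n^{-1}\sum_iY_i^2$. This also holds on
$\overline G^c$, where $\tb=0$. By \textbf{(H1)}, \textbf{(H3)} and
\textbf{(H4)}, $(\E Y^4)^{1/2}\leq C(1+\|\beta\|^2)$. Hence, by
Cauchy--Schwarz and Lemma \ref{lem:net},
\begin{equation}\label{eq:bad}
\E\bigl(\|g\|^2\ind_{\Omega^c}\bigr)
\leq C(1+\|\beta\|^2)\,n^\alpha\,\Prob(\Omega^c)^{1/2}
\leq C\,\frac{1+\|\beta\|^2}{n}.
\end{equation}
Only the last constant involves $\alpha$, and it does not once
$n^{\alpha+1}\Prob(\Omega^c)^{1/2}\leq1$.

\medskip\noindent
\textbf{Conclusion.} By \eqref{eq:order} and \textbf{(H3)},
\[
\|\tb-\beta\|_\Gamma^2\leq2\|\beta-\beta^{(m)}\|_\Gamma^2
+2\|g\|_{\tG}^2\ind_\Omega+2c'\|g\|^2\ind_{\Omega^c}.
\]
Take expectations and insert \eqref{eq:bias}, \eqref{eq:good} and
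\eqref{eq:bad}. Since $1/n\leq C\pen(m)$, this proves \eqref{eq:oracle}.\qed

\begin{remark}
The bound for the reconstructed curves, \cite[Theorem 3.1]{S}, is not needed
here, but it also follows from \eqref{eq:good} and \eqref{eq:bad}. Use
$B\leq2\|\beta-\beta^{(m)}\|_{\tG}^2+2\|\beta\|^2\E\|\tX-X\|^2$ instead of
\eqref{eq:bias}. On $\Omega^c$, use $\|g\|_{\tG}^2\leq(c'+\rho)\|g\|^2$, which
comes from Lemma \ref{lem:grid}(i), and $\rho=\mathcal O(1/p)$.
\end{remark}

\begin{lemma}\label{lem:grid}
Assume \textbf{(H1)}--\textbf{(H3)} and $D<p$. For every $f\in S_N$:
\begin{enumerate}
\item[(i)] $\|f\|_{\tG}^2=\|f\|_\Gamma^2+\E\langle f,\tX-X\rangle^2$;
\item[(ii)] $\E\langle f,\tX-X\rangle^2\leq(\tau^2/p+2c'\zeta(2a)p^{-2a})\|f\|^2$;
\item[(iii)] $\langle f,\tX\rangle$ is sub-Gaussian with variance factor
$\max(K_1^2,1)\|f\|_{\tG}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $X^{(m)}$ is a convolution of $X$, the process $X-X^{(m)}$ is second-order
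stationary. Its variance at any point therefore equals its integrated variance
$\sum_{j>D_m}\lambda_j$, which tends to $0$. So, with
$b_j=\langle f,\phi_j\rangle_p$ and convergence in mean square,
\begin{equation}\label{eq:expand}
\langle f,\tX\rangle=\langle f,Z\rangle_p
=\sum_{j\geq1}b_jx_j+\frac1p\sum_{h=0}^{p-1}f(t_h)\eta_h .
\end{equation}
The grid average of a trigonometric polynomial of degree less than $p$ equals
its integral, and $f$ has degree less than $p/2$. Thus
$\langle f,f\rangle_p=\|f\|^2$, and $b_j=\langle f,\phi_j\rangle$ for
$j\leq p$. The terms $j\leq p$ of \eqref{eq:expand} therefore add up to
$\langle f,X\rangle$. All terms of \eqref{eq:expand} are uncorrelated, which
gives (i) and
\[
\E\langle f,\tX-X\rangle^2=\sum_{j>p}\lambda_jb_j^2+\frac{\tau^2}{p}\|f\|^2 .
\]

Any $p$ consecutive exponentials $e_r=e^{2\pi\mathrm{i}r\,\cdot}$ are
orthonormal for $\langle\cdot,\cdot\rangle_p$, and
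$b_{2r}^2+b_{2r+1}^2=2|\langle f,e_r\rangle_p|^2$. By Bessel's inequality,
$\sum b_j^2\leq2\|f\|^2$ over each block $qp<j\leq(q+1)p$. On that block
$\lambda_j\leq c'(qp)^{-2a}$, and summing over $q\geq1$ gives (ii).

The first sum in \eqref{eq:expand} has variance factor $K_1^2$ times its
variance, by \textbf{(H1)} for its partial sums and Fatou's lemma. The second
has variance factor equal to its variance, by \textbf{(H2)}. The two sums are
independent, which gives (iii).
\end{proof}

\begin{lemma}\label{lem:net}
Under the assumptions of Theorem \ref{thm:oracle}, there is $c=c(K_1)>0$ with
\[
\Prob(\Omega^c)\leq2\exp\Bigl(\frac{n\ln9}{\ln^2n}-\frac{cn}{\ln n}\Bigr).
\]
This bound decreases faster than every power of $n$.
\end{lemma}

\begin{proof}
We use Bernstein's inequality in the following form
\cite[Lemma 2.7.6 and Corollary 2.8.3]{V}. If $A_1,\dots,A_n$ are i.i.d.,
centered, of variance $1$ and sub-Gaussian with variance factor $v$, then
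$\Prob(|n^{-1}\sum_iA_i^2-1|\geq t)\leq2e^{-c_vnt^2}$ for $0<t\leq1$, where
$c_v>0$ depends only on $v$.

By \eqref{eq:order}, $\|\cdot\|_{\tG}$ is a Euclidean norm on $S_N$. Let
$\mathcal F$ be a maximal $1/4$-separated subset of its unit sphere. By
comparison of volumes, $\mathcal F$ has at most $9^D$ points. Let $M$ be the
maximum on the sphere of $|Q|$, where $Q(f)=\|f\|_{\tG_n}^2-\|f\|_{\tG}^2$.
Each unit $f$ is within $1/4$ of some $f'\in\mathcal F$, and then
$|Q(f)-Q(f')|\leq M\|f-f'\|_{\tG}\|f+f'\|_{\tG}\leq M/2$. On $\Omega^c$ we
thus have $\max_{\mathcal F}|Q|\geq M/2>\omega/2$. By Lemma
\ref{lem:grid}(iii), Bernstein's inequality applies at each point of
$\mathcal F$. A union bound gives
$\Prob(\Omega^c)\leq2\cdot9^De^{-cn\omega^2}$, and $D<n/\ln^2n$.
\end{proof}

\begin{lemma}\label{lem:select}
Assume \textbf{(H4)} and write $\boldsymbol\epsilon=(\epsilon_i)_{i\leq n}$.
Fix $\mu\in\mathbb{R}^n$ and subspaces
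$V_1\subset\dots\subset V_N\subset\mathbb{R}^n$ with $\dim V_m\leq D_m$. Let
$(\widehat m,\widehat v)$ minimize
$|\mu+\boldsymbol\epsilon-v|^2+\kappa\sigma^2D_m$ over $m\leq N$ and
$v\in V_m$. Then for all $m\leq N$ and $v\in V_m$,
\[
\E|\widehat v-v|^2\leq16|\mu-v|^2+8\kappa\sigma^2D_m+C(\kappa,\sigma,l,\upsilon_l).
\]
\end{lemma}

\begin{proof}
Let $P_j$ be the orthogonal projection onto $V_{\min(j,N)}$. Put
$m'=\max(m,\widehat m)$ and $u=\widehat v-v\in V_{m'}$. Comparing the
criterion at $(\widehat m,\widehat v)$ and at $(m,v)$ gives
\begin{align*}
|u|^2&\leq2u\cdot(\mu-v)+2u\cdot P_{m'}\boldsymbol\epsilon
+\kappa\sigma^2(D_m-D_{\widehat m})\\
&\leq\tfrac14|u|^2+4|\mu-v|^2+\tfrac12|u|^2+2|P_{m'}\boldsymbol\epsilon|^2
+\kappa\sigma^2(2D_m-D_{m'}).
\end{align*}
Hence $|u|^2\leq16|\mu-v|^2+8\kappa\sigma^2D_m+8W$, where
$W=|P_{m'}\boldsymbol\epsilon|^2-\frac\kappa2\sigma^2D_{m'}$.

Set $\xi_q=|P_q\boldsymbol\epsilon|^2-\sigma^2\tr P_q$ and
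$\Delta=(\kappa/4-1)\sigma^2>0$. If $q$ is the power of two with
$m'\leq q<2m'$, then $D_q\leq2D_{m'}$, and nestedness gives
\[
W\leq|P_q\boldsymbol\epsilon|^2-\tfrac\kappa4\sigma^2D_q\leq\xi_q-\Delta D_q .
\]
Let $s=l/2>2$. Since $x-t\leq|x|^s/t^{s-1}$ for all real $x$ and $t>0$, Lemma
\ref{lem:whittle} yields
\[
\E W\leq\sum_{q=1,2,4,\dots}\frac{\E|\xi_q|^s}{(\Delta D_q)^{s-1}}
\leq C\sum_{q=1,2,4,\dots}q^{1-s/2}<\infty.\qedhere
\]
\end{proof}

\begin{lemma}[Whittle \cite{W}]\label{lem:whittle}
Assume \textbf{(H4)} and let $s=l/2$. For every orthogonal projection $P$ of
$\mathbb{R}^n$,
\[
\bigl\||P\boldsymbol\epsilon|^2-\sigma^2\tr P\bigr\|_s^2\leq C(l,\upsilon_l)\tr P .
\]
\end{lemma}

\begin{proof}
Martingale differences $d_i$ satisfy
\begin{equation}\label{eq:mart}
\Bigl\|\sum_id_i\Bigr\|_s^2\leq C_s\sum_i\|d_i\|_s^2,\qquad C_s=2^{s-2}s^2 .
\end{equation}
This is classical (Rio \cite{R} obtains the constant $s-1$). To prove it by
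induction, let $\E(d\mid A)=0$, $x=\|A\|_s$ and $y=\|d\|_s$. We need
$\|A+d\|_s^2\leq x^2+C_sy^2$. If $y\geq x$, the triangle inequality suffices.
If $y<x$, expand $|A+d|^s$ by Taylor's formula. The linear term has mean zero,
so Hölder's inequality gives
\[
\E|A+d|^s\leq x^s+s^2\,\E\bigl((|A|+|d|)^{s-2}d^2\bigr)\leq x^s(1+C_sy^2/x^2),
\]
and we raise this to the power $2/s\leq1$.

Now $|P\boldsymbol\epsilon|^2-\sigma^2\tr P$ is the sum of the martingale
differences
\[
d_i=P_{ii}(\epsilon_i^2-\sigma^2)+2\epsilon_i\sum_{j<i}P_{ij}\epsilon_j .
\]
Independence and \eqref{eq:mart}, applied to the inner sum, give
$\|d_i\|_s^2\leq C\sum_jP_{ij}^2$. Apply \eqref{eq:mart} again and use
$\sum_{i,j}P_{ij}^2=\tr P$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}
By Parseval's identity, the $k$-th derivative of $\beta$ has squared norm
$\sum_j(2\pi\lfloor j/2\rfloor)^{2k}\langle\beta,\phi_j\rangle^2$. For
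$j\geq2$ we have $j\leq2\pi\lfloor j/2\rfloor\leq\pi j$. With \textbf{(H3)},
this gives
\begin{equation}\label{eq:approx}
\|\beta-\beta^{(m)}\|_\Gamma^2=\sum_{j>D_m}\lambda_j\langle\beta,\phi_j\rangle^2
\leq c'L^2D_m^{-\nu}.
\end{equation}
Take $m=\min(N,\lceil n^{1/(\nu+1)}\rceil)$ in \eqref{eq:oracle}. The penalty
is $\mathcal O(n^{-\nu/(\nu+1)})$, and so is \eqref{eq:approx} unless $m=N$.
As $\rho=\mathcal O(1/p)$ by \eqref{eq:rho}, we obtain \eqref{eq:anyN}. Then
\eqref{eq:approx} with $m=N$ gives \eqref{eq:rate}.\qed

\section{Proof of Theorem \ref{thm:lower}}
Let $d=\lfloor n^{1/(\nu+1)}\rfloor$ and $u_j=(b/(n\lambda_j))^{1/2}$. For
$w\in\{-1,1\}^d$ put $\beta_w=\sum_{j\leq d}w_ju_j\phi_j$. Since
\[
\sum_{j\leq d}(\pi j)^{2k}u_j^2\leq\pi^{2k}c'b\,d^{\nu+1}/n\leq L^2,
\]
we have $\beta_w\in\Wper$ and $\|\beta_w\|\leq L$.

Fix $j\leq d$ and all signs but $w_j$, and condition on the $X_i$ and
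$\eta_{i,h}$, whose law does not depend on $w$. Let $g_\pm$ be the conditional
density of $(Y_i)_{i\leq n}$ when $w_j=\pm1$. Put
$U=\langle\widehat\beta,\phi_j\rangle$ and $R_\pm=\int(U\mp u_j)^2g_\pm$. From
$2u_j\leq|U-u_j|+|U+u_j|$ and Cauchy--Schwarz,
\[
2u_j\int\sqrt{g_+g_-}\leq\sqrt{R_+}+\sqrt{R_-}\leq\sqrt{2(R_++R_-)} .
\]
The densities are Gaussian with covariance $\sigma^2I_n$, and their means
differ by $2u_j(\langle X_i,\phi_j\rangle)_{i\leq n}$. Hence
$(\int\sqrt{g_+g_-})^2=\exp(-u_j^2\sum_i\langle X_i,\phi_j\rangle^2/\sigma^2)$,
and Jensen's inequality gives
\[
\lambda_j\,\E\,\frac{R_++R_-}{2}\geq\lambda_ju_j^2\,e^{-n\lambda_ju_j^2/\sigma^2}
\geq\frac{b}{en}.
\]
Average over the other signs and sum over $j\leq d$. The mean over $w$ of the
risk at $\beta_w$ is then at least $db/(en)$, and $d\geq n^{1/(\nu+1)}/2$.\qed

\end{document}
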